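Claude

*Autonomous unpublished manuscript*

*Technical Communique*

# A Short Proof of Asymptotic Normality for One-measurement Simultaneous Perturbation Stochastic Approximation

**Abstract**—The efficiency theory for the one-measurement form of simultaneous perturbation stochastic approximation (SPSA) rests on the asymptotic normality of its iterates, which is normally obtained from a general theorem of Fabian. This note gives a short, self-contained proof of that result, with the corrected covariance matrix. The assumptions are the usual SPSA conditions on gains, perturbations, smoothness, stability and boundedness of the iterates, with the noise mean and variance taken conditionally on the past. Once almost sure convergence has been shown, one scalar inequality supplies the moment bound, removes the nonlinearity and identifies the normal limit. Neither Fabian's theorem nor a martingale central limit theorem is used.

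## 1. Introduction

Simultaneous perturbation stochastic approximation (SPSA) minimizes a function of $p$ parameters from noisy function values. The standard form, SPSA2, takes two measurements per iteration (Spall, 1992). The one-measurement form, SPSA1, is due to Spall (1997) and has prompted a number of variants (see e.g. Abdulla and Bhatnagar, 2006; Li *et al.*, 2022; Lauand and Meyn, 2025). The main result of Spall (1997) is that the normalized SPSA1 error is asymptotically normal. The covariance matrix was amended in a correction appended to that paper. The derivation follows Spall (1992), which refers convergence to Kushner and Clark (1978) and normality to Fabian (1968).

Most of the work lies in the last of these references. Fabian's method (see Renlund, 2011, for a detailed scalar account) introduces an auxiliary linear process and finds its limit from a recursion for characteristic functions. A second recursion bounds the moments of that process. After a modification based on Egorov's theorem, a third shows that it stays close to the true process. Other proofs separate the error into a weighted martingale sum and a remainder, and apply a martingale central limit theorem (e.g. Fort, 2015). Haque *et al.* (2026) and Kong and Srikant (2026) obtain rates in Wasserstein distance under additional conditions, again by treating a linear process and a residual separately.

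This note works with the true process only. We measure how far its expectations can *exceed* those of the limiting normal law, over *nonnegative* test functions with bounded derivatives, and show that this one number contracts. The test functions may grow linearly, so the number also controls the first moment. They are nonnegative, so badly behaved sample paths can simply be dropped.

Several ingredients are classical. The one-step comparison with a normal variable is that of Lindeberg (1922) and Trotter (1959). Contraction in a metric defined by smooth functions goes back to Zolotarev (1976) (see also Neininger and Rüschendorf, 2004), and Fabian's proof has a similar contraction for characteristic functions. The convergence argument is that of Kushner and Clark (1978), written out in full. The contribution here is the one-sided, self-bounding recursion of Section 4.2, which we have not found in the literature.

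## 2. Algorithm

Let $L$ be a differentiable loss function on $\mathbb R^p$, with gradient $g$. The SPSA1 recursion is

$$\hat\theta_{k+1}=\hat\theta_k-a_k\hat g_k,\qquad \hat g_k=\frac{y_k}{c_k}D_k,\qquad y_k=L(\hat\theta_k+c_k\Delta_k)+\epsilon_k, \tag{1}$$

where $\Delta_k$ is a random perturbation, $D_k=(\Delta_{k1}^{-1},\dots,\Delta_{kp}^{-1})^T$, and $\epsilon_k$ is the measurement noise. Let $\{\mathcal F_k\}$ be a filtration to which $\{\hat\theta_k\}$ is adapted, such as the history of the iterates, and write $E_k=E(\,\cdot\mid\mathcal F_k)$. We use Euclidean and operator norms. The basic conditions are as follows.

**C1.** The gains $a_k,c_k>0$ tend to 0, $\sum a_k=\infty$, and $\sum(a_k/c_k)^2<\infty$.

**C2.** $\Delta_k$ is independent of $\mathcal F_k$. Its components are independent, symmetric about 0 and uniformly bounded, with $\sup_{k,i}E\Delta_{ki}^{-2}<\infty$. The noise has finite variance, and $E(\epsilon_k\mid\mathcal F_k,\Delta_k)=0$.

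**C3.** $g$ is continuous, and $\theta^*$ is an asymptotically stable equilibrium of $\dot z=-g(z)$. Almost surely (a.s.), $\sup_k\|\hat\theta_k\|<\infty$ and $\hat\theta_k$ lies infinitely often in a compact subset $S$ of the domain of attraction of $\theta^*$.

By C2,

$$\bar g_k\equiv E_k\hat g_k=c_k^{-1}E_k[L(\hat\theta_k+c_k\Delta_k)D_k].$$

Expand $L$ about $\hat\theta_k$. Terms of even order contribute nothing, because multiplication by $D_k$ makes them odd in $\Delta_k$. Also $ED_k\Delta_k^T=I$, and $E\|D_k\|$ is bounded. Since $g$ is uniformly continuous on bounded sets, the first-order expansion gives

$$\bar g_k=g(\hat\theta_k)+o(1)\quad\text{a.s.} \tag{2}$$

Suppose further that $\hat\theta_k\to\theta^*$ a.s., that $L$ is three times continuously differentiable near $\theta^*$, and that $E\Delta_{ki}^2\to\xi^2$ for all $i$. The expectation $E(\Delta_{ki}\Delta_{kj}\Delta_{km}/\Delta_{kl})$ vanishes unless one of $i,j,m$ equals $l$ and the other two coincide, in which case it tends to $\xi^2$. The third-order expansion therefore gives

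$$\bar g_k=g(\hat\theta_k)+c_k^2\,(b+o(1))\quad\text{a.s.},\qquad b_l=\frac{\xi^2}{6}\Big[L'''_{lll}(\theta^*)+3\sum_{i\ne l}L'''_{iil}(\theta^*)\Big]. \tag{3}$$

## 3. Efficiency

This section states the convergence and distribution results and derives the efficiency ratio from them. The proofs are in Section 4.

**Proposition.** *Suppose that C1–C3 hold and that*

$$\sum_k(a_k/c_k)^2E_k\|\epsilon_kD_k\|^2<\infty\quad\text{a.s.} \tag{4}$$

*Then $\hat\theta_k\to\theta^*$ a.s.*

Condition (4) holds, for instance, if the ratios $\epsilon_k/\Delta_{ki}$ have bounded second moments. It is also a consequence of C1, C2 and C6 below, so it adds nothing to the hypotheses of the main theorem.

For the asymptotic distribution, take $a_k=a/(k+1+A)^\alpha$ and $c_k=c/(k+1)^\gamma$, with $a,c,\alpha,\gamma>0$ and $A\ge0$. Condition C1 forces $\alpha\le1$. Put $\beta=\alpha-2\gamma$, and let $\beta_+=\beta$ if $\alpha=1$ and $\beta_+=0$ otherwise.

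**C4.** $\beta>0$ and $\alpha\le6\gamma$. The loss is three times continuously differentiable near $\theta^*$. With $H$ its Hessian at $\theta^*$, the matrix $B=aH-\frac12\beta_+I$ is positive definite.

**C5.** $E\Delta_{ki}^{-2}\to\rho^2$ and $E\Delta_{ki}^2\to\xi^2$ for all $i$. For some $\delta>0$, the moments $E|\epsilon_k|^{2+\delta}$ and $E|\Delta_{ki}|^{-2-\delta}$ are bounded.

**C6.** $|E(\epsilon_k^2\mid\mathcal F_k,\Delta_k)-\sigma_\epsilon^2|\le\kappa_k$, where $\kappa_k$ is $\mathcal F_k$-measurable and $\kappa_k\to0$ a.s.

Let $P$ be orthogonal with $P^T(aH)P=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. Put $\mu=-ac^2B^{-1}b$ if $\alpha=6\gamma$, and $\mu=0$ if $\alpha<6\gamma$.

**Theorem.** *Under C1–C6, $\hat\theta_k\to\theta^*$ a.s. and*

$$k^{\beta/2}(\hat\theta_k-\theta^*)\xrightarrow{\ \rm dist\ }N(\mu,PM_1P^T), \tag{5}$$

*where*

$$M_1=a^2c^{-2}\rho^2\,[\sigma_\epsilon^2+L(\theta^*)^2]\operatorname{diag}\big[(2\lambda_1-\beta_+)^{-1},\dots,(2\lambda_p-\beta_+)^{-1}\big]. \tag{6}$$

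This is expression (4) of Spall (1997), with the corrected matrix (A2). That paper takes its conditions from Spall (1992), and they correspond to ours as follows.

* Spall (1992) assumes bounded continuous third derivatives on balls of fixed radius about the iterates. This supplies all the smoothness we use: continuity of $g$ near the limit points of the iterates, and three continuous derivatives near their limit. The moment bounds on $L$ and the identical distribution of the $\Delta_{ki}$ assumed there are not needed.
* For a single measurement, the variance conditions of Spall (1992) say that $E_k\epsilon_k^2\to\sigma_\epsilon^2$ a.s. and that the functions $u\mapsto E(\epsilon_k^2\mid\mathcal F_k,c_k\Delta_k=u)$ are equicontinuous at 0. Since $c_k\Delta_k\to0$ uniformly, they imply C6.
* Spall (1997) writes the noise conditions briefly as $E(\epsilon_k\mid\hat\theta_k,\Delta_k)=0$ and $\operatorname{var}(\epsilon_k)\to\sigma_\epsilon^2$. We condition on the past in both, as the correction does and as Fabian's theorem requires.

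Section 5 shows that an unconditional variance would not suffice for the Theorem. It also shows that separate second moments of $\epsilon_k$ and $D_k$ cannot replace (4) in the Proposition.

The same proof covers SPSA2. There $y_k$ is replaced by half the difference of the measurements at $\hat\theta_k\pm c_k\Delta_k$, and the noise conditions are imposed on $\epsilon_k=\frac12(\epsilon_k^+-\epsilon_k^-)$, whose limiting variance we write as $\sigma^2/4$. By symmetry $\bar g_k$ is unchanged, while the noise-free part of $y_k$ now tends to 0 rather than to $L(\theta^*)$. Hence (5) holds with the same $\mu$ and with a matrix $M_2$, obtained from (6) by putting $\sigma^2/4$ in place of $\sigma_\epsilon^2+L(\theta^*)^2$.

Now assume, as Spall (1997) does, that the squared normalized errors are uniformly integrable, and suppose that the limits in distribution are not identically zero. After $n_1$ and $n_2$ measurements respectively, the mean-square errors of SPSA1 and SPSA2 are asymptotic to

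$$n_1^{-\beta}(\operatorname{tr}M_1+\mu^T\mu)\qquad\text{and}\qquad(n_2/2)^{-\beta}(\operatorname{tr}M_2+\mu^T\mu).$$

Equal accuracy therefore corresponds to

$$\frac{n_1}{n_2}\to\frac12\left(\frac{\operatorname{tr}M_1+\mu^T\mu}{\operatorname{tr}M_2+\mu^T\mu}\right)^{1/\beta}, \tag{7}$$

which is the efficiency ratio of Spall (1997). If $L(\theta^*)=0$, $\sigma^2=2\sigma_\epsilon^2>0$ and $\beta=\frac23$, then $M_1=2M_2$. The limit in (7) is then below one exactly when $\mu^T\mu/\operatorname{tr}M_2>(2-2^{2/3})/(2^{2/3}-1)\approx0.7024$.

## 4. Derivation

Apart from elementary analysis, we use two textbook facts. A series of martingale differences converges a.s. if its conditional variances are a.s. summable, and convergence of characteristic functions implies convergence in distribution.

Take $\theta^*=0$ without loss of generality. With $U_k=y_kD_k-E_k(y_kD_k)$, recursion (1) reads

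$$\hat\theta_{k+1}=\hat\theta_k-a_k\bar g_k-(a_k/c_k)U_k. \tag{8}$$

### 4.1. Proof of the Proposition

Since $L$ is bounded on bounded sets, C1–C3 and (4) give $\sum(a_k/c_k)^2E_k\|U_k\|^2<\infty$ a.s. Thus $\sum(a_k/c_k)U_k$ converges a.s. Fix a sample path outside the exceptional null sets, and put

$$x_k=\hat\theta_k-\sum_{j\ge k}(a_j/c_j)U_j.$$

Then $x_k-\hat\theta_k\to0$ and $x_{k+1}=x_k-a_k\bar g_k$. Let $x(t)$ be the piecewise linear function equal to $x_k$ at time $\sum_{j<k}a_j$. It is bounded and Lipschitz, and $\dot x=-g(x)+o(1)$ by (2). By the Arzelà–Ascoli theorem, any times $t_n\to\infty$ have a subsequence along which $x(t_n+\cdot)$ converges, uniformly on bounded intervals, to a solution $z$ of $\dot z=-g(z)$.

First let the $t_n$ be times at which the iterate is in $S$. Then $z(0)\in S$, so $z(t)\to0$, and hence $\liminf\|x(t)\|=0$.

Now suppose that $\limsup\|x(t)\|>\eta>0$. Choose $\eta_0\in(0,\eta)$ so that every solution with $\|z(0)\|=\eta_0$ satisfies $\|z(t)\|<\eta$ for all $t\ge0$ and tends to 0. There are times $t_n\to\infty$, with $\|x(t_n)\|=\eta_0$, after which $\|x\|$ reaches $\eta$ before it falls below $\eta_0$. But the corresponding limit $z$ falls below $\eta_0$ in finite time without having reached $\eta$. So does $x(t_n+\cdot)$ for large $n$ in the subsequence, which is a contradiction. ∎

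### 4.2. A one-sided contraction

**Lemma.** *Let $B$ be symmetric positive definite, let $\mu\in\mathbb R^p$ and $s\ge0$, and let the constants $h_k>0$ satisfy $h_k\to0$ and $\sum h_k=\infty$. Let $\{Z_k\}$ be adapted, with*

$$Z_{k+1}=Z_k-h_kB(Z_k-\mu)+h_kr_k+h_k^{1/2}V_k, \tag{9}$$

*where $r_k$ is $\mathcal F_k$-measurable and $E_kV_k=0$. Suppose that*

$$e_k\equiv\frac{\|r_k\|}{1+\|Z_k\|}+\|E_kV_kV_k^T-s^2I\|\to0\quad\text{a.s.},$$

$$\ell_k\equiv E_k\min(\|V_k\|^2,\,h_k^{1/2}\|V_k\|^3)\to0\quad\text{in probability.}$$

*Then $Z_k\to N(\mu,s^2(2B)^{-1})$ in distribution.*

*Proof.* By translation we may take $\mu=0$. Let $G\sim N(0,s^2(2B)^{-1})$, let $\lambda$ be the least eigenvalue of $B$, and consider only $k$ so large that $h_k\|B\|<1$. Let $\mathcal T$ be the set of nonnegative $C^3$ functions on $\mathbb R^p$ whose derivatives of orders one, two and three have norm at most 1.

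*One step.* Put $R_k=I-h_kB$, let $W_k\sim N(0,s^2(I-\frac12h_kB))$ be independent of $G$, and define

$$Q_kf(z)=Ef(R_kz+h_k^{1/2}W_k).$$

Adding covariances shows that $R_kG+h_k^{1/2}W_k$ has the same law as $G$. Also $\|R_k\|=1-\lambda h_k$. Hence, for $f\in\mathcal T$,

$$EQ_kf(G)=Ef(G),\qquad (1-\lambda h_k)^{-1}Q_kf\in\mathcal T. \tag{10}$$

Next compare $E_kf(Z_{k+1})$ with $Q_kf(Z_k)$. Deleting $h_kr_k$ from (9) changes $f(Z_{k+1})$ by at most $h_k\|r_k\|$. Having done so, expand both quantities to second order about $R_kZ_k$. The remainder for an increment $v$ is at most $\min(\|v\|^2,\|v\|^3)$. The linear terms have mean zero, and the means of the quadratic terms differ by at most $\frac12ph_k\|E_kV_kV_k^T-s^2I\|+O(h_k^2)$. Therefore

$$E_kf(Z_{k+1})\le Q_kf(Z_k)+h_k\big[p\,e_k(1+\|Z_k\|)+\ell_k+O(h_k^{1/2})\big], \tag{11}$$

where the $O$ term is nonrandom and does not depend on $f$.

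*The recursion.* Fix a small $\eta>0$. Choose $m$, and then $K$, so that the decreasing events

$$\Omega_k=\{\|Z_m\|\le K,\ \text{and } e_j\le\eta\text{ for }m\le j<k\},\qquad k\ge m,$$

all have probability at least $1-\eta$. Note that $\Omega_{k+1}\in\mathcal F_k$. Writing $E[X;\Omega]$ for $E(X1_\Omega)$, define

$$d_k=\sup_{f\in\mathcal T}\big\{E[f(Z_k);\Omega_k]-Ef(G)\big\}.$$

Taking $f=0$ shows that $d_k\ge0$. Since each $f$ is nonnegative and 1-Lipschitz, $d_m\le K+E\|G\|$. A fixed positive multiple of $(1+\|z\|^2)^{1/2}$ belongs to $\mathcal T$, so

$$E[1+\|Z_k\|;\Omega_k]\le C(1+d_k), \tag{12}$$

with $C$ independent of $k$ and $\eta$. On $\Omega_{k+1}$ we have $\ell_k\le E_k\|V_k\|^2\le p(s^2+\eta)$. Thus $E[\ell_k;\Omega_{k+1}]\to0$ by bounded convergence.

Integrate (11) over $\Omega_{k+1}$. Because $Q_kf\ge0$, its integral can only increase when $\Omega_{k+1}$ is enlarged to $\Omega_k$. Subtract $Ef(G)=EQ_kf(G)$, use (10) and (12), and take the supremum over $f$. This gives

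$$d_{k+1}\le(1-\lambda h_k)\,d_k+h_k\big[pC\eta\,(1+d_k)+o(1)\big]. \tag{13}$$

In particular, every $d_k$ is finite.

*The limit.* Take $\eta$ so small that $pC\eta\le\lambda/2$. For any $d>2pC\eta/\lambda$ and all large $k$, (13) gives

$$d_{k+1}-d\le(1-\tfrac12\lambda h_k)(d_k-d).$$

As $\sum h_k=\infty$, it follows that $\limsup d_k\le2pC\eta/\lambda$. For bounded $f\in\mathcal T$ we have $Ef(Z_k)\le Ef(G)+d_k+\eta\sup f$. Letting $k\to\infty$ and then $\eta\to0$ yields

$$\limsup_k Ef(Z_k)\le Ef(G).$$

Apply this to small positive multiples of $1\pm\cos t^Tz$ and $1\pm\sin t^Tz$. It shows that the characteristic function of $Z_k$ converges to that of $G$. ∎

### 4.3. Proof of the Theorem

By C2 and C6, $E_k\|\epsilon_kD_k\|^2\le(\sigma_\epsilon^2+\kappa_k)E\|D_k\|^2$. So (4) holds and $\hat\theta_k\to0$ a.s. Put $Z_k=k^{\beta/2}\hat\theta_k$ and $h_k=k^{-\alpha}$. Multiplying (8) by $(k+1)^{\beta/2}$ gives

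$$Z_{k+1}=(1+1/k)^{\beta/2}Z_k-(k+1)^{\beta/2}a_k\bar g_k+h_k^{1/2}V_k,\qquad V_k=-\nu_kU_k,$$

where $\nu_k=(k+1)^{\beta/2}k^{\alpha/2}a_k/c_k\to a/c$. We check the hypotheses of the Lemma.

*Drift.* We have

$$(1+1/k)^{\beta/2}=1+h_k(\tfrac12\beta_++o(1)),\qquad (k+1)^{\beta/2}a_k=h_k(a+o(1))k^{\beta/2}.$$

Also $g(\theta)=H\theta+o(\|\theta\|)$, and $k^{\beta/2}c_k^2$ tends to $c^2$ if $\alpha=6\gamma$ and to 0 if $\alpha<6\gamma$. Hence (3) gives

$$ak^{\beta/2}\bar g_k=aHZ_k-B\mu+o(1+\|Z_k\|)\quad\text{a.s.}$$

Thus (9) holds with $r_k=o(1+\|Z_k\|)$ a.s.

*Covariance.* By C2, C6 and the continuity of $L$,

$$E(y_k^2\mid\mathcal F_k,\Delta_k)\to L(\theta^*)^2+\sigma_\epsilon^2\quad\text{a.s., uniformly in }\Delta_k. \tag{14}$$

Moreover $ED_kD_k^T\to\rho^2I$, and $E_k(y_kD_k)=c_k\bar g_k\to0$ a.s. Therefore $E_kV_kV_k^T\to s^2I$ a.s., where

$$s^2=a^2c^{-2}\rho^2[\sigma_\epsilon^2+L(\theta^*)^2].$$

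*Tails.* We may assume $\delta\le1$. Put $w=\delta/(2+2\delta)$ and $q=2+w\delta\in(2,3)$. A weighted geometric mean of two numbers is at most their sum, so

$$\|y_kD_k\|^q=\big(|y_k|^{2+\delta}\big)^w\big(y_k^2\|D_k\|^{2+\delta}\big)^{1-w}\le|y_k|^{2+\delta}+y_k^2\|D_k\|^{2+\delta}.$$

The conditional expectation $E_k$ of the first term on the right is bounded in probability, by C5 and the boundedness of the iterates. That of the second is a.s. bounded, by (14) and C5. Since $E_k\|U_k\|^q\le2^qE_k\|y_kD_k\|^q$, we obtain

$$\ell_k\le h_k^{(q-2)/2}E_k\|V_k\|^q\to0\quad\text{in probability.}$$

The Lemma now gives (5), because $s^2(2B)^{-1}=PM_1P^T$. ∎

## 5. Examples

Two examples explain the form of the noise conditions. They play no part in the proof. In both, $p=1$, $L(\theta)=\theta^2/(1+\theta^2)$, $a_k=1/(k+2)$ and $c_k=(k+1)^{-1/6}$.

For this loss $\bar g_k$ is bounded and has the sign of $\hat\theta_k$. For large $k$ it stays away from 0 as long as $\hat\theta_k$ is in a compact set not containing 0. In each example, the rest of the step is a term of a convergent martingale series, apart from possible unit jumps that start in $[-1,1]$. Subtracting the tail of that series, as in Section 4.1, shows that C3 holds with $S=[-1,1]$.

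First let $\Delta_k=\pm1$. Let the noise be an independent standard normal sequence multiplied by a single factor, drawn at time 0 and equal to 1 or 2 with equal probability. Then $\operatorname{var}(\epsilon_k)$ is constant. Applied conditionally on the factor, the Theorem shows that the limit law is a mixture of two normal laws with the same mean and different variances. Such a mixture is not normal, so the variance condition must be a conditional one.

Next let $\Delta_k$ be symmetric, with $|\Delta_k|=(a_k/c_k)^{1/2}$ with probability $a_k$ and $|\Delta_k|=1$ otherwise. If $|\Delta_k|\ne1$ and $|\hat\theta_k|\le1$, let $\epsilon_k=\pm(c_k/a_k)^{1/2}$ with an independent fair sign. Otherwise let $\epsilon_k=0$. Then $E\Delta_k^{-2}\le1+c_k$ and $E\epsilon_k^2\le c_k$. However, each nonzero $\epsilon_k$ moves the iterate by one unit, and $|\Delta_k|\neq1$ infinitely often by the Borel–Cantelli lemma. So $\hat\theta_k$ cannot tend to 0, and the Proposition needs a joint condition such as (4).

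## 6. Concluding remarks and extensions

Under C1–C6, the asymptotic distribution of SPSA1 has been derived from first principles. Inequality (13) takes the place of the three recursions in Fabian's method. No auxiliary process is constructed, no products of gain matrices are estimated, and the iterates are never modified. The proof also explains the corrected covariance. By (14), $L(\theta^*)^2$ enters only as an addition to the noise variance, so it must receive the same factors $(2\lambda_i-\beta_+)^{-1}$.

As in Spall (1997), boundedness of the iterates is assumed, the ratio (7) requires uniform integrability, and no finite-sample error bound is given. The Lemma uses nothing specific to SPSA beyond a symmetric drift matrix and an isotropic limiting noise covariance, so it applies to other gradient approximations with these properties. It would be of interest to see whether a quantitative form of (13) gives useful finite-sample comparisons of SPSA1 and SPSA2.
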